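# Regularization limits the region of attraction of data-driven MPC: sharp bounds for plants with multiple integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust data-driven model predictive control (MPC) without terminal ingredients is known to be practically stabilizing on a prescribed level set if the horizon is long and the noise bound is small. We determine how small it must be for single-input single-output plants with bounded input, $d\ge2$ poles at one, and otherwise nonzero stable poles. The stage cost is fixed, and the data are sufficiently informative relative to the regularization weights. These weights act through one small number $\mu$, which is proportional to the noise bound under the usual scaling. We assume a sign condition that holds, for example, for integrator chains with exact offline data. For every horizon above a multiple of $\mu^{-1/(2d-2)}$, the largest attracted level of the nominal value function is then of order $\mu^{-(2d+1)/(2d-2)}$. At a level of this order the closed loop has a spurious equilibrium. For $d=2$, a plant resting at a distance of order $1/\mu$ is driven to infinity at full input.

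## I. Introduction

Data-driven MPC predicts with linear combinations of recorded trajectories [1], [2]. Since noisy measurements are not exactly of this form, robust schemes add a slack variable and penalize both the slack and the combination weights [3]. Bongard, Berberich, Köhler and Allgöwer [4] proved that such a scheme needs no terminal ingredients. For every level $\bar Y$ of their Lyapunov function and every sufficiently long horizon $L$, it is practically stabilizing below some noise bound. This bound depends on $\bar Y$ and $L$, and it is natural to ask whether a better proof could remove the dependence. Plants with integrators are a good test case, because bounded inputs can steer all of their states to the origin. We show that the dependence on $\bar Y$ is real and find its exact order.

### Related work

Stability under noise is also known with terminal equality constraints [3], through inherent robustness [5], and with general terminal ingredients [6]. These works give sufficient conditions. In [5] the noise bound is again reduced as the level grows, but this is not shown to be necessary.

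Quadratic regularization is known to tilt predictions toward low cost [7], [8], and we eliminate the combination weights in the manner of these works. Other negative results concern semidefinite programs for data-driven LQR [9] and statistical performance limits [10]. Köhler and Zeilinger [11] relax the initial condition of model-based MPC and prove global stability for stable plants when the penalty is an incremental Lyapunov function. We view the slack as a relaxation of this kind, for plants that admit no such function.

Saturated linear feedback cannot globally stabilize three or more integrators [12], [13]. In contrast, nominal MPC stabilizes integrator chains semiglobally as the horizon grows [14]. The failure found here starts with two integrators and persists at all long horizons. Spurious rest points of MPC are known for nonholonomic systems [15], and homogeneous scalings were used for MPC in [16]. We know of no earlier matching bounds for the trade-off studied here.

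### Contribution

We consider the scheme of [4] for the plants in Assumption 1, under the condition on data and weights in Assumption 2. The number $\mu$, defined in (7), measures how cheaply the optimizer can depart from the measurements. We prove three results, uniformly over all sufficiently long horizons.

1. Under a sign condition and for small $\mu$, there is a spurious equilibrium with nominal cost of order $\mu^{-(2d+1)/(2d-2)}$.
2. Under the same conditions and for $d=2$, the closed loop diverges from a set with nonempty interior, for every admissible online noise.
3. Without the sign condition, all states with nominal cost below a small multiple of $\mu^{-(2d+1)/(2d-2)}$ are practically stabilized.

With exact offline data, the sign condition holds for every integrator chain, and for every plant in the class if the window of past measurements is long enough.

### Outline

Section II fixes the setting, and Section III treats the nominal value function. Section IV contains the main results. Section V works through the double integrator, and Section VI concludes.

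### Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $x^{(i)}$ for the $i$-th entry of $x$, and $H_k(u)$ for the Hankel matrix of depth $k$. The relations $f\lesssim g$ and $f=O(g)$ mean $f\le cg$ and $\|f\|\le cg$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Unless stated otherwise, constants depend only on the plant and on $l,Q,R,\kappa$ introduced below. They never depend on $\mu$, the horizon, the data or the state.

## II. Preliminaries

### A. Problem setting

Let
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t \tag{1}$$
be a minimal single-input single-output plant of order $n$, with $u_t\in\mathbb U=[-1,1]$. The stage cost is $\ell(x,u)=Q(Cx+Du)^2+Ru^2$ with $Q,R>0$. The following is assumed throughout.

**Assumption 1.** The matrix $A$ has the eigenvalue $1$ with multiplicity $d\ge2$. All other eigenvalues have modulus in $(0,1)$.

We choose coordinates $x=(x^{(1)},\dots,x^{(d)},x^{\rm st})$ in which
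$$x^{(i)}_{t+1}=x^{(i)}_t+x^{(i+1)}_t\ \ (i<d),\qquad x^{(d)}_{t+1}=x^{(d)}_t+u_t,\qquad x^{\rm st}_{t+1}=A_{\rm st}x^{\rm st}_t+B_{\rm st}u_t, \tag{2}$$
with $\|A_{\rm st}\|<1$. Then $C=[C_1\ \cdots\ C_d\ C_{\rm st}]$ with $C_1\ne0$. An *integrator chain* has $n=d$ and $y=x^{(1)}$. We set $\nu=2d+1$ and $b=A^{-1}B$, so that $b^{(d)}=1$ and $b^{(d-1)}=-1$.

The controller has offline data $\{u^{\rm d}_k,\tilde y^{\rm d}_k\}_{k=0}^{N-1}$ and the last $l\ge n$ inputs and measured outputs. Here $\tilde y^{\rm d}=y^{\rm d}+\varepsilon^{\rm d}$ and $\tilde y=y+\varepsilon$, and all noise samples are bounded by $\bar\varepsilon$ in modulus. The $l$ inputs before time zero lie in $\mathbb U$. If two trajectories share their last $l$ inputs and their current states differ by $e$, then their last $l$ outputs differ by $\Phi e$. The matrix $\Phi$ has the rows $CA^{-l},\dots,CA^{-1}$ and full column rank.

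### B. The Fundamental Lemma

Let $L\ge n$, and let $u^{\rm d}$ be persistently exciting of order $L+l+n$. By [1, Cor. 2],
$$H_{ux}=\begin{bmatrix}H_{L+l}(u^{\rm d})\\ H_1(x^{\rm d}_{[0,N-L-l]})\end{bmatrix}$$
has full row rank. For every $\alpha$, the vector $H_{L+l}(y^{\rm d})\alpha$ is the output generated by the input and initial state stacked in $H_{ux}\alpha$. We write $\Pi=I-H_{ux}^\dagger H_{ux}$.

## III. Nominal value function

Let $V_L(x)$ be the minimal sum of $L$ stage costs from $x$ with inputs in $\mathbb U$, and let $V=V_\infty$. These functions are convex, and observability gives $\|x\|^2\lesssim V_n(x)\le V(x)$. For $T\ge1$, define the norm
$$|x|_T^2=\sum_{i=1}^d\Big(\frac{x^{(i)}}{T^{d+1-i}}\Big)^2+\frac{\|x^{\rm st}\|^2}{T^\nu}. \tag{3}$$
It satisfies $|x|_S\le(T/S)|x|_T$ for $S\ge T$, $|x|_S\asymp|x|_T$ for $S\asymp T$, and $|A^kx|_T\lesssim|x|_T$ for $0\le k\lesssim T$. Moreover,
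$$|x|_T\le\|x\|/T,\qquad\text{and}\qquad |x|_T\le\|x\|/T^2\ \text{ if }x^{(d)}=0. \tag{4}$$

**Lemma 1.** Fix $M\ge1$. There are $\gamma\in(0,1)$ and $c_0>0$ such that the following hold for $T\ge1$. The constants in (b), (d) and (e) may depend on $M$.

- **(a)** If $T\ge n$ is an integer, then $T^\nu|x|_T^2\lesssim V_T(x)+T^\nu$.
- **(b)** If $|x|_T,|x'|_T\le M$, then $V(x)\lesssim T^\nu|x|_T^2$ and $|V(x)-V(x')|\lesssim T^\nu(|x|_T+|x'|_T)\,|x-x'|_T$.
- **(c)** If $T\ge n$ is an integer and $V_T(x)\le T^\nu$, then $V_T(x)\ge\gamma V(x)$.
- **(d)** If $|x|_T\le M$ and $L\ge c_0T$, then $V(x)-V_L(x)\le\exp(-L/c_0)V(x)\lesssim1$.
- **(e)** If $|x|_T,|x'|_T\le M$, then $V(x+x')+V(x-x')-2V(x)\lesssim T^\nu|x'|_T^2+1$.

*Proof.* **Proof of (a):** Substitute $x^{(i)}=T^{1/2-i}\chi_i$ and $x^{\rm st}=\chi_{\rm st}$, so that $\|\chi\|^2=T^\nu|x|_T^2$. Put $P_\chi(\theta)=C_1\sum_i\chi_i\theta^{i-1}/(i-1)!$. For $0\le k<T$,
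$$CA^kx=T^{-1/2}\big(P_\chi(k/T)+O(\|\chi\|/T)\big)+C_{\rm st}A_{\rm st}^k\chi_{\rm st}.$$
As $T\to\infty$, the sum of the squares tends to the positive definite form $\int_0^1P_\chi^2+\sum_{k\ge0}(C_{\rm st}A_{\rm st}^k\chi_{\rm st})^2$. It is also positive definite for each $T\ge n$. Hence
$$\sum_{k<T}(CA^kx)^2\asymp T^\nu|x|_T^2. \tag{5}$$
Inputs in $\mathbb U$ change each of these $T$ outputs by $O(T^d)$, which proves (a).

**Proof of (b):** Over $S$ steps, the input $u_{S-1-j}=\sum_{m=0}^{d-1}\beta_m(j/S)^m$ contributes $\sum_j\binom j{d-i}u_{S-1-j}$ to $x_S^{(i)}$. After division by $S^{d+1-i}$, the coefficient of $\beta_m$ tends to $1/((d-i)!\,(d-i+m+1))$. Up to scaling and ordering of the rows, this is a Hilbert matrix. For large $S$, inputs of size $O(|x|_S)$ therefore steer the first $d$ coordinates to zero.

If $|x|_T\le M$, these inputs are admissible for some $S\asymp T$. Continuing with zero input and using (5) gives $V(x)\lesssim T^\nu$. The first claim follows from $V(\theta x)\le\theta^2V(x)$ for $\theta\in[0,1]$. The second holds because a convex function with values in $[0,G]$ on a ball of radius $2r$ is $G/r$-Lipschitz on the ball of radius $r$.

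**Proof of (c):** By (a), there is $M'$ such that $|x|_S\ge M'$ implies $V_S(x)>S^\nu$ for integers $S\ge n$. Let $S\ge n$ be the least integer with $|x|_S<M'$. Then $S\le T$. If $S=n$, then $V(x)\lesssim\|x\|^2\lesssim V_n(x)$. Otherwise $V(x)\lesssim(S-1)^\nu\le V_{S-1}(x)$.

**Proof of (d):** Let $x_k$ be the optimal trajectory for $V_L(x)$, and put $r_k=V_{L-k}(x_k)$. If $n\le S\le L-k$ and $r_k\le S^\nu$, then (c) gives
$$\gamma r_k\le\gamma V(x_k)\le V_S(x_k)\le r_k-r_{k+S}.$$
Apply this to consecutive blocks of lengths $n+\lceil((1-\gamma)^jV(x))^{1/\nu}\rceil$ for $j=0,\dots,m$. Their total length is $O(T+m)$, so we can take $m\asymp L$ if $c_0$ is large. At the start $k$ of the last block, $V(x)-V_L(x)\le V(x_k)\le(1-\gamma)^mV(x)/\gamma$. Enlarging $c_0$ and using (b) gives (d).

**Proof of (e):** By (d), there is $S\asymp T$ with $V=V_S+O(1)$ at $x$ and $x\pm x'$. Using the optimal input for $V_S(x)$ at $x\pm x'$ bounds the second difference of $V_S$ by $2Q\sum_{k<S}(CA^kx')^2$. Now apply (5). ∎

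In particular, $V(x)\lesssim T^\nu$ and $|x|_T\lesssim1$ are equivalent. One may think of $T$ as the time needed to recover from $x$.

## IV. Robust data-driven MPC

### A. Robust data-driven MPC scheme

At time $t$, the scheme of [4] solves
$$\begin{aligned}
J=\min_{\alpha,\sigma,\bar u,\bar y}\ &\sum_{k=0}^{L-1}(R\bar u_k^2+Q\bar y_k^2)+\rho_\alpha\|\alpha\|^2+\rho_\sigma\|\sigma\|^2\\
\text{s.t. }\ &\bar u=H_{L+l}(u^{\rm d})\alpha,\qquad \bar y+\sigma=H_{L+l}(\tilde y^{\rm d})\alpha,\\
&\bar u_{[-l,-1]}=u_{[t-l,t-1]},\quad \bar y_{[-l,-1]}=\tilde y_{[t-l,t-1]},\quad \bar u_k\in\mathbb U\ \ (k\ge0)
\end{aligned} \tag{6}$$
and applies $u_t=\bar u_0$. The weights in [4] are $\rho_\alpha=\lambda_\alpha\bar\varepsilon$ and $\rho_\sigma=\lambda_\sigma/\bar\varepsilon$. We allow general positive weights, including $\rho_\sigma=\infty$, which means $\sigma=0$.

Let $E=H_{L+l}(\varepsilon^{\rm d})$. The subscripts $\rm p$ and $\rm f$ select the first $l$ and the last $L$ rows. Define
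$$\mu=\frac1{\rho_\sigma}+\frac{\|E\|^2}{\rho_\alpha},\qquad \Omega=\frac1\mu\Big(\frac I{\rho_\sigma}+\frac{E_{\rm p}\Pi E_{\rm p}^\top}{\rho_\alpha}\Big)\preceq I. \tag{7}$$

**Assumption 2.** For a fixed $\kappa\ge1$, we have $0<\mu\le1$, $\bar\varepsilon\le\kappa\mu$, $\rho_\alpha\|H_{ux}^\dagger\|^2\le\kappa\mu$ and $\Omega\succeq I/\kappa$.

**Remark 1.** Take the weights of [4] with fixed $\lambda_\sigma$ and small $\bar\varepsilon$. Exact offline data, which are admissible under every noise bound, give $\mu=\bar\varepsilon/\lambda_\sigma$ and $\Omega=I$. Assumption 2 then only asks for a bound on $\lambda_\alpha\|H_{ux}^\dagger\|^2$. For arbitrary admissible offline noise, it holds with $\mu\asymp\bar\varepsilon$ and $\kappa=1+\lambda_\sigma$ if $\lambda_\alpha\ge(L+l)N$ and the excitation is strong enough that $\lambda_\alpha\|H_{ux}^\dagger\|^2\le1$.

The sign condition concerns the number
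$$\tau=1+\frac{\Sigma_{d,d-1}}{\Sigma_{dd}},\qquad\text{where }\Sigma=(2\Phi^\top\Omega^{-1}\Phi)^{-1}. \tag{8}$$
Under Assumption 2, the eigenvalues of $\Sigma$ are $\asymp1$, and $|\tau|\lesssim1$.

**Lemma 2.** Let $\Omega=I$. If $n=d$, then $\tau=(l+d+1)/2-C_2/C_1$. For every fixed plant, $\tau=l/2+O(\sqrt l)$ as $l\to\infty$, with a constant independent of $l$.

The proof is in Appendix A. For $\Omega=I$ we thus have $\tau>0$ for all integrator chains, and for each plant once the window is long. Positivity persists for $\Omega$ near $I$.

### B. Main technical result

Fix a time $t$ and write $x=x_t$ and $u=u_t$. The optimal $\alpha$ defines a true trajectory of (1), with input $\bar u$ and output $\hat y=H_{L+l}(y^{\rm d})\alpha$. Let $z$ be its state at $k=0$, and let $\hat J\ge V_L(z)$ be the sum of its $L$ future stage costs. The controller plans from $z$ although the plant is at $x$. Put
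$$e=z-x,\qquad a=e^{(d)},\qquad\Theta=\sqrt{J+1},\qquad\Delta=\mu(J+\mu).$$

**Lemma 3.** Under Assumption 2, Problem (6) has a unique solution, which is continuous in the measured outputs. There is $q\in\mathbb R^n$ such that, for all $z'\in\mathbb R^n$,
$$J\lesssim V(z')+\|z'-x\|^2/\mu+\mu,\qquad \hat J\lesssim J,\qquad\|e\|^2\lesssim\Delta, \tag{9}$$
$$\hat J+q^\top(z'-z)\le V(z')+O(\Delta), \tag{10}$$
$$e=-\mu\Sigma q+O(\mu\Theta),\qquad\|q^{\rm st}\|\lesssim\Theta,\qquad q^\top x\ge J-O(1). \tag{11}$$
The number $s=b^\top q$ satisfies
$$u>-1\ \Rightarrow\ s\lesssim\Theta,\qquad\quad u<1\ \Rightarrow\ -s\lesssim\Theta, \tag{12}$$
$$s=-\frac a{\mu\Sigma_{dd}}-\tau q^{(d-1)}+O\Big(\Theta+\sum_{i\le d-2}|q^{(i)}|\Big). \tag{13}$$

Appendix B contains the proof. By (10), $q$ is an approximate gradient of $V$ at $z$. By (12), $u=-\operatorname{sign}s$ once $|s|$ exceeds a multiple of $\Theta$. The results below come from a competition between the first two terms in (13).

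**Lemma 4.** Fix $M\ge1$. Let Assumption 2 hold, and let $T\ge1$, $|x|_T\le M$ and $L\ge c_1T$ for a sufficiently large $c_1$. With constants depending on $M$,
$$\Theta\lesssim T^{d+1/2},\qquad|z|_T\lesssim1,\qquad|a|\lesssim T,\qquad|q^{(i)}|\lesssim T^{d+i}\ \ (i\le d), \tag{14}$$
$$q^\top(z'-z)\le V(z')-V(z)+O(1+\mu T^\nu)\quad\text{for all }z', \tag{15}$$
$$s=-\frac a{\mu\Sigma_{dd}}-\tau q^{(d-1)}+O(T^{2d-3/2}). \tag{16}$$

*Proof.* Taking $z'=x$ in (9) gives $V_L(z)\le\hat J\lesssim J\lesssim T^\nu$. Lemma 1(a) yields $|z|_T\lesssim1$, and hence $|a|\lesssim T$. Lemma 1(d) and (10) give (15). Changing the $i$-th coordinate of $z$ by $\pm T^{d+1-i}$ in (15) bounds $q^{(i)}$. Finally, (16) follows from (13), since $d+1/2\le2d-3/2$. ∎

### C. Closed-loop limitations

**Theorem 1 (Spurious equilibrium).** Let Assumption 2 hold with $\tau\ge1/\kappa$. There are $c,\mu_0>0$ with the following property. If $\mu\le\mu_0$ and $L\ge c\mu^{-1/(2d-2)}$, then the closed loop without online noise has an equilibrium $x^{\rm e}=(h,0,\dots,0)$ with
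$$h\asymp\mu^{-d/(2d-2)},\qquad V(x^{\rm e})\asymp\mu^{-(2d+1)/(2d-2)}.$$

*Proof.* Part I shows that the two terms in (16) have opposite signs when the plant is at rest. Part II shows that dominance passes from one to the other as the rest position moves outward.

Let the plant rest at $x=(T^d,0,\dots,0)$, with zero past inputs and exact online measurements. Let $K=\mu T^{2d-2}$ range over an interval $[K_-,K_+]\subset(0,\infty)$ chosen below. Then $T\to\infty$ uniformly as $\mu\to0$, and $o(\cdot)$ refers to this limit. Only $c$, $\mu_0$ and the terms $o(\cdot)$ and $O_K(\cdot)$ may depend on $K_\pm$. Lemma 4 applies with $M=1$ if $c$ is large.

**Part I.** By (14), $|a|/\mu=O_K(T^{2d-1})$. Hence $s=O_K(T^{2d-1})$ by (16). Since $b^{(d)}=1$, the bounds on the other entries of $q$ give $q=O_K(T^{2d-1})$. Then (11) gives $e=O_K(T)$.

Let $u^*$ attain the minimum in the Bellman equation for $V$ at $z$, and take $z'=Az+Bu^*$. Then
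$$V(z')-V(z)=-\ell(z,u^*)=-QC_1^2T^{2d}(1+o(1)).$$
Because $Ax=x$, we have $z'-z=(A-I)e+Bu^*$. The $d$-th entry of this vector is $u^*$, the $(d-1)$-th entry is $a$, and all others are $O_K(T)$. The entries of $q$ that multiply these others are $O(T^{2d-3/2})$. Thus $q^\top(z'-z)=aq^{(d-1)}+o(T^{2d})$. The error in (15) is $O(1+KT^3)=o(T^{2d})$. For small $\mu$ we obtain
$$-aq^{(d-1)}\ge\tfrac12QC_1^2T^{2d}.$$
Together with the upper bounds (14), this gives
$$|a|\asymp T,\qquad-aq^{(d-1)}\asymp T^{2d}, \tag{17}$$
with constants independent of $K_\pm$.

**Part II.** Multiplying (16) by $a/T^{2d}$ gives
$$\frac{as}{T^{2d}}=-\frac{(a/T)^2}{K\Sigma_{dd}}+\tau\,\frac{-aq^{(d-1)}}{T^{2d}}+o(1).$$
By (17), we can choose $K_-$ small and $K_+$ large so that, for small $\mu$, the right side is negative at $K_-$ and positive at $K_+$, and bounded away from zero at both. At both ends $|s|\gtrsim T^{2d-1}$, while $\Theta=o(T^{2d-1})$. By (12), $u=\operatorname{sign}a$ at $K_-$ and $u=-\operatorname{sign}a$ at $K_+$.

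The number $a$ is continuous in $T$ and never zero, so its sign is constant. Thus $u$ takes both values $\pm1$, and by continuity it vanishes for some $T$. There the plant stays at rest and the same problem is solved at every step. Finally, $V(x)\asymp T^\nu$ by Lemma 1(a) and (b). ∎

For two integrators we can prove more than the existence of a rest point.

**Theorem 2 (Divergence).** Let $d=2$, and let Assumption 2 hold with $\tau\ge1/\kappa$. There are $c,\mu_0>0$ with the following property. If $\mu\le\mu_0$, $L\ge c\mu^{-1/2}$ and $x_0$ lies in
$$\mathcal D=\Big\{x:\ x^{(1)}\ge c/\mu,\ \ 0\le x^{(2)}\le3\sqrt{x^{(1)}},\ \ \|x^{\rm st}\|\le x^{(1)}\Big\},$$
then $u_t=1$ for all $t\ge0$, for every admissible online noise. In particular, $|y_t|$ grows quadratically.

*Proof.* Let $x=(h,\omega,x^{\rm st})\in\mathcal D$ and suppose that $u<1$. Parts I and II derive incompatible bounds on $J$, and Part III shows invariance.

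**Part I.** Put $G=|a|/\mu+\Theta$. By (12), (13) and $\tau\ge1/\kappa$, we have $q^{(1)}\lesssim G$. Since $s=q^{(2)}-q^{(1)}+O(\Theta)$, (13) also gives $q^{(2)}=(1-\tau)q^{(1)}+O(G)$. By (11),
$$J-O(1)\le q^\top x=q^{(1)}\big(h+(1-\tau)\omega\big)+O(hG).$$
For large $c$, the factor multiplying $q^{(1)}$ lies in $[0,2h]$. Hence $J\lesssim hG$, and Young's inequality gives
$$J\lesssim h|a|/\mu+h^2. \tag{18}$$

**Part II.** Let $S$ be an integer with $n\le S\le\min\{L,1/\mu\}$. Lemma 1(a) and (9) give
$$S(z^{(1)})^2+S^3(z^{(2)})^2\lesssim J+S^5,\qquad S\|e\|^2\lesssim J+1.$$
Since $h=z^{(1)}-e^{(1)}$, $a=z^{(2)}-\omega$ and $\omega^2\le9h$, it follows that
$$F:=Sh^2+S^3a^2\lesssim J+S^5+S^3h.$$
If $h$ exceeds a sufficiently large multiple of $S^2$, the last two terms can be absorbed, so $F\lesssim J$. We also have $h|a|\le F/S^2$ and $h^2\le F/S$. Thus (18) implies
$$1\lesssim\frac1{\mu S^2}+\frac1S.$$
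This is false for $S=\lceil c'\mu^{-1/2}\rceil$ with a large constant $c'$. This $S$ meets the requirements above if $c$ is large and $\mu_0$ is small. Hence $u=1$ on $\mathcal D$.

**Part III.** Under $u=1$, the first two coordinates become $h+\omega$ and $\omega+1$. The inequality $(\omega+1)^2\le9(h+\omega)$ follows from $\omega^2\le9h$ if $\omega\ge1/7$, and from $h\ge1$ otherwise. Also $\|A_{\rm st}\|h+\|B_{\rm st}\|\le h$ for large $c$. So the next state lies in $\mathcal D$. ∎

### D. Closed-loop stability guarantees

The next result shows that no failure occurs at a level of smaller order. It does not need the sign condition.

**Theorem 3 (Matching stability guarantee).** Let Assumption 2 hold. There is $c>0$ with the following property. If $\bar Y\ge1$, $V(x_0)\le\bar Y$,
$$L\ge c\,\bar Y^{1/(2d+1)}\qquad\text{and}\qquad c\,\mu\le\bar Y^{-(2d-2)/(2d+1)},$$
then, for every admissible online noise and all $t\ge0$,
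$$V(x_t)\le4\exp\Big(-\frac t{c\,\bar Y^{1/(2d+1)}}\Big)V(x_0)+2\mu. \tag{19}$$

*Proof.* Define the excess cost $\mathcal R(x,u)=\ell(x,u)+V(Ax+Bu)-V(x)\ge0$. We bound it for large states in Part I and for bounded states in Part II. Part III sums these bounds.

**Part I.** Let $\eta=\gamma2^{-\nu-2}$. We show that there are an integer $T_0\ge n$ and $K_0\in(0,1]$ such that
$$T\ge T_0,\quad\mu T^{2d-2}\le K_0,\quad L\ge c_1T,\quad V(x)\le T^\nu\quad\Longrightarrow\quad\mathcal R(x,u)\le\eta T^{2d}. \tag{20}$$
Under these premises $|x|_T\lesssim1$, so Lemma 4 applies.

Consider the convex function $\psi(\theta)=V(Ax+\theta B)$ for $|\theta|\lesssim T$. It is $O(T^{2d})$-Lipschitz by Lemma 1(b) and (4). Since $\|x\|\lesssim T^{d+1/2}$, we have $\ell(x+\theta b,u')=\ell(x,0)+O(T^{d+3/2})$ for $u'\in\mathbb U$. The Bellman equation therefore gives
$$V(x+\theta b)=\ell(x,0)+\psi(\theta)+O(T^{2d}).$$
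By (9), $\|e\|\lesssim T^{3/2}$. The $d$-th entry of $e-ab$ is zero, so $|e-ab|_T\lesssim T^{-1/2}$ by (4). Lemma 1(b) then yields
$$V(z+\theta b)=\ell(x,0)+\psi(a+\theta)+O(T^{2d+1/2}).$$
Taking $z'=z-\theta b$ in (15), we obtain
$$\theta s\ge\psi(a)-\psi(a-\theta)-O(T^{2d+1/2}),\qquad0\le\theta\le T. \tag{21}$$

Suppose that $\mathcal R(x,u)>\eta T^{2d}$, and let $u^*\in\mathbb U$ satisfy $\mathcal R(x,u^*)=0$. By negating all online signals if necessary, we may assume $u>u^*$. Since $\ell(x,u)-\ell(x,u^*)=O(T^{d+1/2})$, we have $\psi(u)-\psi(u^*)\ge\eta T^{2d}/2$ for large $T_0$. Thus $\psi$ has slope at least $\eta T^{2d}/4$ on $[1,\infty)$. Let $\delta\in(0,1/2)$ and $T_0\ge1/\delta$.

If $a\ge-\delta T$, take $\theta=2\delta T$. Convexity and two applications of Lemma 1(e) give
$$\psi(a)-\psi(a-\theta)\ge\psi(-\delta T)-\psi(-3\delta T)\ge\psi(3\delta T)-\psi(\delta T)-O(\delta^2T^\nu+1).$$
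With (21), this yields
$$s\ge T^{2d}\big(\eta/4-O(\delta)-O(\delta^{-1}T^{-1/2})\big).$$
Choosing first $\delta$ small and then $T_0$ large gives $s\ge T^{2d-1}$.

If $a<-\delta T$, then (14) and (16) give
$$s\ge\Big(\frac\delta{K_0\Sigma_{dd}}-O(1)\Big)T^{2d-1}\ge T^{2d-1}$$
for small $K_0$.

In both cases, (12) forces $u=-1$ for large $T_0$. This contradicts $u>u^*$ and proves (20).

**Part II.** Let $V(x)\le T_0^\nu$, and put $G=V(x)+\mu$. By (9) and observability,
$$J+\|x\|^2+\|z\|^2+u^2\lesssim G\lesssim1,\qquad\|e\|^2+\Delta\lesssim\mu G.$$
Taking $z'=z$ in (10) gives
$$\ell(z,u)+V_{L-1}(Az+Bu)\le\hat J\le V(z)+O(\mu G).$$
For large $L$, Lemma 1(d) with $T=1$ implies $\mathcal R(z,u)\lesssim(\mu+\exp(-L/c_0))G$. By Lemma 1(b), replacing $z$ by $x$ changes $\mathcal R$ by $O(\sqrt G\|e\|)$. Hence
$$\mathcal R(x,u)\lesssim\big(\sqrt\mu+\exp(-L/c_0)\big)\big(V(x)+\mu\big). \tag{22}$$

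**Part III.** Suppose that $Y:=\max\{V(x_t),\mu\}\le\bar Y$, and let $T=\max\{T_0,\lceil(2Y)^{1/\nu}\rceil\}$. Then $T\lesssim\bar Y^{1/\nu}$. For large $c$, every step from a state with $V\le2Y$ has excess cost at most $\gamma Y/(2T)$. For $T>T_0$ this follows from (20) and $T^\nu\le2^{\nu+1}Y$, and for $T=T_0$ it follows from (22). By induction on $j\le T$,
$$V(x_{t+j})+\sum_{k<j}\ell(x_{t+k},u_{t+k})\le V(x_t)+\gamma Y/2\le2Y.$$
For $j=T$, the sum is at least $\gamma V(x_t)$ by Lemma 1(c). Thus $V(x_{t+T})\le(1-\gamma/2)Y$. Iterating over such blocks proves (19). ∎

We now combine the theorems. Call $x_0$ *attracted* if $\limsup_tV(x_t)\le1$ for all past inputs in $\mathbb U$ and all admissible online noise. The Lyapunov function of [4] is $Y_L=J+W$, where $W$ is a fixed positive semidefinite quadratic form in the last $l$ inputs and measured outputs.

**Corollary 1.** Let Assumption 2 hold with $\tau\ge1/\kappa$, let $\mu$ be sufficiently small, and let $L\ge c\mu^{-1/(2d-2)}$ for a sufficiently large $c$. Then
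$$\sup\{\bar Y:\ \text{all }x_0\text{ with }V(x_0)\le\bar Y\text{ are attracted}\}\asymp\mu^{-(2d+1)/(2d-2)}.$$
For $d=2$, the corresponding supremum is of order $\mu^{-1/2}$ for $\|x_0\|$ and of order $\mu^{-2}$ for the initial value of $Y_L$.

*Proof.* The first claim follows from Theorems 1 and 3.

Let $d=2$ and $x_0=(0,2m,0)$, with zero past inputs. After $m$ steps under any admissible input, we have $x^{(1)}\ge m^2$, $m\le x^{(2)}\le3m$ and $x^{\rm st}=O(1)$. This state lies in $\mathcal D$ for some integer $m\asymp\mu^{-1/2}$, so the closed loop diverges. Taking $z'=0$ in (9) gives $Y_L\lesssim\mu^{-2}$ at time zero.

Conversely, let $T=\delta\mu^{-1/2}$ with a small constant $\delta$, and let $\mu$ be small. If $\|x_0\|\le T$, then $|x_0|_T\le1$. If $Y_L\le\delta^2\mu^{-2}$, then $J\le T^5$. By (9) and Lemma 1(a), $\|e\|\lesssim T$ and $|z|_T\lesssim1$, so again $|x_0|_T\lesssim1$. In both cases $V(x_0)\lesssim\delta^5\mu^{-5/2}$, and Theorem 3 applies. ∎

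In the situations of Remark 1, $\mu\asymp\bar\varepsilon$. Under the sign condition and at long horizons, attracting the nominal level $\bar Y$ thus permits a noise bound of order $\bar Y^{-(2d-2)/(2d+1)}$ and no more. For two integrators and the level sets of $Y_L$ used in [4, Thm. 2], the exact order is $\bar Y^{-1/2}$. Neither a longer horizon nor a sharper analysis can improve these orders.

**Remark 2.** Removing the slack need not help, because noise in the Hankel matrix plays the same role. Let the offline noise be i.i.d. and independent of the noise-free data, with mean zero and variance $\varsigma^2\asymp\bar\varepsilon^2$. For fixed $L$, $EE^\top/N\to\varsigma^2I$, while $E_{\rm p}(I-\Pi)$ has expected squared Frobenius norm $l\varsigma^2(L+l+n)$. Hence $\Omega\to I$ in probability as $N\to\infty$. If $\rho_\sigma=\infty$, $\rho_\alpha=N\bar\varepsilon$, $\|H_{ux}^\dagger\|^2\lesssim1/N$ and $\bar\varepsilon$ is small, then Assumption 2 holds with $\mu\asymp\bar\varepsilon$ with probability tending to one. For integrator chains, so does the sign condition.

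**Remark 3.** Online noise alone imposes no such limit. Suppose the model is known, for instance from exact offline data, and nominal MPC is run from the least-squares state estimate $z$. Then $\|z-x\|\lesssim\bar\varepsilon$. For $V(x)\le T^\nu$ and $L$ above a multiple of $T$, Lemma 1(b) and (d) give $\mathcal R(x,u)\lesssim\bar\varepsilon T^{2d}+1$. This replaces Part I in the proof of Theorem 3, and Parts II and III hold with $\bar\varepsilon$ in place of $\mu$. This indirect controller therefore tolerates a fixed noise level for every $\bar Y$, provided that $L\ge c\bar Y^{1/(2d+1)}$.

**Remark 4.** The limitations concern fixed $Q$, $R$ and $l$, and long horizons, which is the regime of [4]. They make no claim about shorter horizons, about stage costs that are retuned with $\bar Y$, or about weights that violate Assumption 2.

## V. Numerical example

For the double integrator with $y=x^{(1)}$, $l=2$ and exact measurements, the reversal of the input can be computed by hand. We set $\rho_\alpha=0$ and $\mu=1/\rho_\sigma$. The strict signs below persist for small $\rho_\alpha>0$.

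Let the plant rest at position $h$. Eliminating the future slack replaces $Q$ by $Q/(1+\mu Q)$. As $h\to\infty$, the bounded inputs become negligible in $\hat y/h$. This vector tends to the straight line $f$ that minimizes
$$\Big(1+\frac1{\mu Q}\Big)\sum_{k=-2}^{-1}(f_k-1)^2+\sum_{k=0}^{L-1}f_k^2.$$
The derivative of the cost with respect to $\bar u_0$, divided by $h$, tends to a positive multiple of $\sum_{k=1}^{L-1}(k-1)f_k$. Solving the two normal equations shows that, for $L\ge3$, this sum is negative exactly when
$$(5L-3)(L+2)>\frac6{\mu Q}. \tag{23}$$
Under (23), the controller applies $u=+1$ for all large $h>0$, which pushes the plant away from the origin. Under the reverse strict inequality, it applies $u=-1$.

For $Q=1$ and $\mu=10^{-2}$, the direction is correct at $L=10$ and wrong at every $L\ge11$. For $Q=1$ and the slack weight $10^5$ from the example in [4], it is wrong at every $L\ge346$.

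For $Q=1$, $\mu=10^{-2}$ and $L=20$, one finds $f_k\approx0.875-0.069k$. The optimizer uses the slack to attribute to the resting plant a velocity of about $0.069h$ toward the origin. It predicts an overshoot of about $0.43h$ and brakes. Since the real plant is not moving, this braking accelerates it outward.

## VI. Conclusion

We found the exact order of the trade-off between regularization and region of attraction for long-horizon robust data-driven MPC, for single-input single-output plants with at least two integrators, under a data condition and a sign condition. With the usual noise-dependent weights, this settles for these plants how far the dependence of the noise margin on the level in [4] can be improved. The limit is set by spurious equilibria and, for two integrators, by divergence. Plants with several inputs or with other poles on the unit circle remain open.

## References

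[1] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, 2005.

[2] J. Coulson, J. Lygeros, and F. Dörfler, "Data-enabled predictive control: In the shallows of the DeePC," *Proc. ECC*, 2019.

[3] J. Berberich, J. Köhler, M. A. Müller, and F. Allgöwer, "Data-driven model predictive control with stability and robustness guarantees," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[4] J. Bongard, J. Berberich, J. Köhler, and F. Allgöwer, "Robust stability analysis of a simple data-driven model predictive control approach," arXiv:2103.00851.

[5] J. Berberich, J. Köhler, M. A. Müller, and F. Allgöwer, "Stability in data-driven MPC: an inherent robustness perspective," *Proc. CDC*, 2022.

[6] Z. Yang, N. Bai, P. Wang, and L. Shi, "A unified framework for robust data-driven model predictive control with terminal ingredients," arXiv:2610.04900.

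[7] M. Klädtke and M. Schulze Darup, "Towards explainable data-driven predictive control with regularizations," arXiv:2503.21952.

[8] A. Sasfi, I. Markovsky, A. Padoan, and F. Dörfler, "Gaussian behaviors: representations and data-driven control," arXiv:2504.15838.

[9] X. Zeng, L. Bako, and N. Ozay, "Noise sensitivity of the semidefinite programs for direct data-driven LQR," arXiv:2412.19705.

[10] J. He, F. Zhao, Y. Li, Y. Ju, F. Dörfler, and H. Hjalmarsson, "Fundamental limitations of data-driven control: A statistical decision perspective," arXiv:2608.01098, and "Fundamental limits of data-driven predictive control," arXiv:2611.15289.

[11] J. Köhler and M. N. Zeilinger, "A model predictive control framework with robust stability guarantees under unbounded disturbances," arXiv:2207.10216.

[12] A. T. Fuller, "In-the-large stability of relay and saturating control systems with linear controllers," *Int. J. Control*, vol. 10, 1969.

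[13] H. J. Sussmann and Y. Yang, "On the stabilizability of multiple integrators by means of bounded feedback controls," *Proc. CDC*, 1991.

[14] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel, "Model predictive control: for want of a local control Lyapunov function, all is not lost," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[15] M. A. Müller and K. Worthmann, "Quadratic costs do not always work in MPC," *Automatica*, vol. 82, 2017.

[16] J.-M. Coron, L. Grüne, and K. Worthmann, "Model predictive control, cost controllability, and homogeneity," arXiv:1906.05112.

## Appendix

### A. Proof of Lemma 2

Constants in this proof do not depend on $l$. Let $\zeta$ be the $d$-th column of $\Sigma$ divided by $\Sigma_{dd}$. It minimizes $\|\Phi\zeta\|$ subject to $\zeta^{(d)}=1$, and $\tau=1+\zeta^{(d-1)}$. On $k=-l,\dots,-1$, write $CA^k\zeta=\pi(k)+\phi(k)$, where $\phi$ is the response of the stable part and
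$$\pi(k)=\frac{C_1}{(d-1)!}\Big[k^{d-1}+(d-1)\Big(\zeta^{(d-1)}+\frac{C_2}{C_1}-\frac{d-2}2\Big)k^{d-2}+\cdots\Big].$$
All coefficients except the leading one are free.

If $n=d$, the minimizer is the orthogonal polynomial $\pi_0$ with this leading coefficient. It is even or odd about $-(l+1)/2$, so the expression containing $\zeta^{(d-1)}$ in parentheses equals $(l+1)/2$. This proves the formula.

In general, $\|\phi\|_1\lesssim\|\phi\|$, because both norms are comparable to the norm of the stable state at $k=-l$. Also $\|\pi\|_\infty\lesssim l^{-1/2}\|\pi\|$ for polynomials of degree below $d$. Thus $|\pi^\top\phi|\lesssim l^{-1/2}\|\pi\|\|\phi\|$, and minimality gives
$$(1-O(1/l))\|\pi\|^2\le\|\pi+\phi\|^2\le\|\pi_0\|^2\lesssim l^{2d-1}.$$
Hence $\|\pi-\pi_0\|^2=\|\pi\|^2-\|\pi_0\|^2\lesssim l^{2d-2}$. A polynomial of degree $d-2$ with leading coefficient $\beta$ has squared norm $\gtrsim\beta^2l^{2d-3}$. So the stable part changes $\zeta^{(d-1)}$ by $O(\sqrt l)$. ∎

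### B. Proof of Lemma 3

Part I constructs a feasible point and proves (9). Part II introduces $q$, and Part III evaluates the optimality condition. We repeatedly use $\|EH_{ux}^\dagger\|\le\sqrt\kappa\,\mu$, which follows from Assumption 2.

A *candidate* is a trajectory of (1) on $[0,L-1]$ with any initial state $z'$, inputs $u'$ in $\mathbb U$, and outputs $y'$. Put $w'=(\sqrt R\,u',\sqrt Q\,y')$. Extend the candidate backward using the recorded past inputs, and let $v'$ stack its inputs and its state at $k=-l$. Let $w$ and $v=H_{ux}\alpha$ be these vectors for the planned trajectory, so that $\|w\|^2=\hat J$. Observability gives
$$\|v'\|\lesssim1+\|w'\|,\qquad\|v'-v\|\lesssim\|w'-w\|. \tag{24}$$

**Part I.** Take the optimal candidate for $V_L(z')$, and set
$$r=\Phi(z'-x)-\varepsilon_{[t-l,t-1]}+E_{\rm p}H_{ux}^\dagger v',\qquad g'=(\mu\Omega)^{-1}r,$$
$$\alpha'=H_{ux}^\dagger v'-\Pi E_{\rm p}^\top g'/\rho_\alpha,\qquad\sigma'=(g'/\rho_\sigma,\,0).$$
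The residual in the constraint on past outputs is $r-\mu\Omega g'=0$. So this point is feasible, with $\bar y_{\rm f}=y'+E_{\rm f}\alpha'$. Its regularization cost is
$$P=\rho_\alpha\|H_{ux}^\dagger v'\|^2+r^\top(\mu\Omega)^{-1}r\lesssim\mu V(z')+\|z'-x\|^2/\mu+\mu,$$
and $\|E\alpha'\|^2\le\mu P$. This proves the first bound in (9).

In the variables $(\alpha,\sigma)$, or in $\alpha$ alone if $\rho_\sigma=\infty$, the cost is a positive definite quadratic form. The construction with $g'$ shows that changing the measured outputs translates the feasible polyhedron by a linear function of the change. The minimizer is therefore unique and continuous.

At the optimum, $\|\sigma\|+\|E\alpha\|\le2\sqrt{\mu J}$, and the output constraint reads
$$\Phi e=\sigma_{\rm p}-E_{\rm p}\alpha+\varepsilon_{[t-l,t-1]},\qquad\hat y_{\rm f}-\bar y_{\rm f}=\sigma_{\rm f}-E_{\rm f}\alpha. \tag{25}$$
This gives the rest of (9).

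**Part II.** Adjoin the term $2g^\top(H_{L+l}(\tilde y^{\rm d})\alpha-\bar y-\sigma)$ to the cost. A Lagrange multiplier $g$ exists because the constraints are polyhedral. Stationarity in $\sigma$, in $\bar y_{\rm f}$ and along $\ker H_{ux}$ gives
$$\sigma=g/\rho_\sigma,\qquad g_{\rm f}=Q\bar y_{\rm f},\qquad\alpha=H_{ux}^\dagger v-\Pi E^\top g/\rho_\alpha.$$
Inserting these into (25) yields
$$\mu\Omega g_{\rm p}=\Phi e-\varepsilon_{[t-l,t-1]}+E_{\rm p}H_{ux}^\dagger v-E_{\rm p}\Pi E_{\rm f}^\top g_{\rm f}/\rho_\alpha=\Phi e+O(\mu\Theta). \tag{26}$$
In particular, $\mu\|g\|\lesssim\sqrt\Delta$. Define $q=-2\Phi^\top g_{\rm p}$. Multiplying (26) by $2\Sigma\Phi^\top\Omega^{-1}$ gives the first relation in (11).

The optimal value is convex in the measured outputs, with subgradient $-2g_{\rm p}$. Subtracting $\Phi x$ from these outputs gives the problem for the state zero, with the same past inputs and noise. Its value is $O(\mu)$ by (9). Hence $J-q^\top x\lesssim\mu$, which gives the last relation in (11).

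**Part III.** For any candidate, the step $\delta\alpha=H_{ux}^\dagger(v'-v)$ respects all constraints on the inputs. Optimality thus implies
$$R\bar u_{\rm f}^\top(u'-\bar u_{\rm f})+Q\bar y_{\rm f}^\top(y'-\hat y_{\rm f})+g_{\rm p}^\top\Phi(z'-z)+(\rho_\alpha\alpha+E^\top g)^\top\delta\alpha\ge0.$$
Each of $\|\bar y_{\rm f}-\hat y_{\rm f}\|$, $\rho_\alpha\|\alpha\|\|H_{ux}^\dagger\|$ and $\|g\|\|EH_{ux}^\dagger\|$ is $O(\sqrt\Delta)$. With (24), we obtain
$$q^\top(z'-z)\le2w^\top(w'-w)+O\big(\sqrt\Delta\,\|w'-w\|\big). \tag{27}$$
Since $2w^\top(w'-w)=\|w'\|^2-\hat J-\|w'-w\|^2$, Young's inequality and the optimal candidate for $V_L(z')$ give (10).

Inequality (27) also gives $q^\top(z'-z)\lesssim\Theta\|w'-w\|$, which we apply to two candidates. First, keep the planned inputs and change only the stable part of $z$. Then $\|w'-w\|\lesssim\|z'-z\|$, so $\|q^{\rm st}\|\lesssim\Theta$.

Second, take $z'=z-\theta b$, change the first input to $u+\theta\in\mathbb U$, and keep the other inputs. All states from $k=1$ on are unchanged, so $\|w'-w\|\lesssim|\theta|$. Thus $-\theta s\lesssim|\theta|\Theta$, which proves (12).

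Finally, up to the error term in (13), we have $s=q^{(d)}-q^{(d-1)}$. Up to the same error, the $d$-th row of the first relation in (11) gives $q^{(d)}=-a/(\mu\Sigma_{dd})-(\tau-1)q^{(d-1)}$. Combining the two proves (13). ∎
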